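\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ACC}{\mathrm{ACC}}

\begin{document}

\title{A Short Proof of the PB-OEL Accuracy Bound for\\
Online Ensemble Learning With Mixed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safety assessment model that learns online may see the true label on only a few samples, and otherwise learn only whether it was right. Hu, Liu, Hao, Cheng, and He bounded the accuracy of an exponentially weighted ensemble in this setting. However, their proof relies on the second-moment analysis of EXP4, which must be reopened and merged with that of Hedge. We give a self-contained proof in which a one-line inequality replaces the EXP4 analysis. Under partial feedback, the total weight is unchanged by a wrong prediction and grows by at most a fixed factor after a correct one. The proof gives the stated bound for the same policy, and lowers the constant $e-1$ in the underlying estimate to $1$. We also examine the short horizons on which the exploration rate is capped, a case that the original proof omits. There the printed bound can fail, and we show how to correct it.
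\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{eal-time} safety assessment assigns a safety level to each sample in a sensor stream. Exact labels are costly, so the assessment model often has to learn from a confirmation or rejection of its own prediction. The PB-OEL framework of Hu \emph{et al.}~\cite{hu} handles a random mixture of the two kinds of feedback. Its main guarantee, \cite[Theorem~1]{hu}, says that the expected accuracy of the ensemble over $T$ samples falls short of that of the best base classifier by at most an explicit term of order $T^{-1/2}$.

However, the proof in \cite{hu} leaves its main step to the literature. It splits the stream by feedback mode, treats the full-feedback rounds as in Hedge \cite{freund}, and invokes the analysis of EXP4 \cite{auer} for the others. The EXP4 theorem cannot simply be quoted for this purpose, because full-feedback rounds move the weights between partial-feedback rounds. A complete proof along these lines has to repeat the EXP4 calculation, which expands the exponential to second order and controls two moments of the reward estimates.

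Later analyses of exponential weights do not remove this work. The short textbook proofs \cite{bubeck,lattimore} estimate losses instead of rewards. They therefore concern a different policy, and they also bound a second moment. The closest result is due to Audibert and Bubeck \cite{audibert} (see also \cite{audibertHDR}), who removed the factor $e-1$ from the bound for reward-based EXP3. Thus our improvement of the constant has a precedent. Zhang \emph{et al.}~\cite[Proposition~A.4]{zhang} analyze loss-based EXP3 with $e^{-x}\le 1/(1+x)$, the counterpart of the inequality used below, and obtain a refined second-order term.

Our observation is that, for the policy of \cite{hu}, partial feedback needs no second-order term. The exploration probability of each class equals the learning rate, and this equality cancels all the higher-order terms of the exponential at once. The other ingredients are classical: the total-weight potential of Littlestone and Warmuth \cite{littlestone}, the convexity bound used for Hedge \cite{freund}, and the calculation behind Hoeffding's lemma \cite{hoeffding}. All are written out here. This paper makes three contributions:
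\begin{enumerate}
\item The accuracy bound of \cite{hu} is proved in one pass over the stream, without a second-moment bound on the importance-weighted estimates and without quoting any external result.
\item The same proof gives a smaller constant, covers every exploration rate in $(0,1]$, and allows base classifiers that learn from past feedback.
\item The printed bound is shown to fail in some cases where the exploration rate is capped at $1$. A valid bound is given for these cases, and the printed one is restored for all horizons by omitting the cap from the weight update.
\end{enumerate}

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:bound} states the results. Section~\ref{sec:comparison} gives the counterexample and compares the proofs. Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}.

\section{Problem Formulation}
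\label{sec:problem}

\subsection{Assessment under Mixed Feedback}

In each round $t=1,\dots,T$, a sample arrives with an unknown label $y_t\in\{1,\dots,K\}$ and a known feedback mode $Z_t\in\{\mathrm F,\mathrm P\}$. The ensemble predicts a class $a_t$ and earns $\mu_t(a_t)$, where $\mu_t(k)=\mathbf 1\{k=y_t\}$. It then observes $y_t$ if $Z_t=\mathrm F$ (full feedback), and only $\mu_t(a_t)$ if $Z_t=\mathrm P$ (partial feedback). Its accuracy is
\[
\ACC=\frac1T\sum_{t=1}^T\mu_t(a_t).
\]

\subsection{Base Classifiers as Experts}

Before the prediction, each of $N\ge2$ base classifiers supplies a probability vector $\bm\xi_n(t)$ over the classes, called its advice. Write
\[
r_n(t)=\xi_n^{y_t}(t),\qquad A_n=\frac1T\sum_{t=1}^T r_n(t),
\]
and let $A^\star=\max_n\E[A_n]$. Under hard voting the advice is one-hot, and $A_n$ is the accuracy $\ACC_n$ of classifier $n$.

The label and the advice may depend on earlier rounds in any way. Given the earlier rounds, the current label, and the current advice, $Z_t=\mathrm F$ has probability $\rho\in[0,1]$. The statement and proof in \cite{hu} treat the labels and advice as fixed sequences. In that case $A^\star=\max_n\frac1T\sum_t\xi_n^{y_t}(t)$, which is exactly their benchmark.

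\section{Performance Bound for the Ensemble}
\label{sec:bound}

\subsection{Weight Allocation Strategy}

We recall the standard policy of \cite{hu}, with exploration rate $\gamma\in(0,1]$. It starts from $w_n(1)=1$. In round $t$ it forms
\[
W_t=\sum_{n=1}^N w_n(t),\qquad
s_k(t)=\sum_{n=1}^N\frac{w_n(t)}{W_t}\,\xi_n^k(t),
\]
and predicts class $k$ with probability
\begin{equation}
\label{eq:sample}
p_k(t)=
\begin{cases}
s_k(t), & Z_t=\mathrm F,\\
(1-\gamma)s_k(t)+\gamma/K, & Z_t=\mathrm P.
\end{cases}
\end{equation}
It estimates the reward of classifier $n$ by
\[
\hat r_n(t)=
\begin{cases}
r_n(t), & Z_t=\mathrm F,\\
\xi_n^{a_t}(t)\,\mu_t(a_t)/p_{a_t}(t), & Z_t=\mathrm P,
\end{cases}
\]
and updates
\begin{equation}
\label{eq:update}
w_n(t+1)=w_n(t)\exp\bigl(\gamma\hat r_n(t)/K\bigr).
\end{equation}
The rate prescribed in \cite{hu} is $\gamma=\min\{1,\gamma^\star\}$, where
\[
\gamma^\star=\sqrt{\frac{K\ln N}{TB_\rho}},\qquad
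B_\rho=\frac{\rho}{8K}+(1-\rho)(e-1).
\]

\subsection{Accuracy Guarantees}

\begin{theorem}
\label{thm:main}
Let $C_\rho=\frac{\rho}{8K}+1-\rho$, so that $C_\rho\le B_\rho$. For every $T\ge1$ and every $\gamma\in(0,1]$, the standard policy satisfies
\begin{equation}
\label{eq:general}
\E[\ACC]\ge A^\star-\frac{K\ln N}{\gamma T}-\gamma C_\rho.
\end{equation}
In particular, if $\gamma=\gamma^\star\le1$, then
\begin{equation}
\label{eq:target}
\E[\ACC]\ge A^\star-2\sqrt{\frac{B_\rho K\ln N}{T}}.
\end{equation}
With $\gamma=\min\{1,\gamma^\star\}$, hard voting, and $K,N,\rho$ fixed,
\begin{equation}
\label{eq:limit}
\liminf_{T\to\infty}\Bigl(\E[\ACC]-\max_n\E[\ACC_n]\Bigr)\ge0.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Inequalities \eqref{eq:target} and \eqref{eq:limit} are the two assertions of \cite[Theorem~1]{hu}. We write $\liminf$ so as not to assume that the limit exists. The step that shortens the proof is that, in every partial-feedback round and for every outcome,
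\begin{equation}
\label{eq:idea}
(1-\gamma)\ln\frac{W_{t+1}}{W_t}\le\frac{\gamma}{K}\,\mu_t(a_t).
\end{equation}
A good base classifier forces the total weight to grow, and \eqref{eq:idea} converts this growth directly into correct predictions.

The statement in \cite{hu} also asserts \eqref{eq:target} when $\gamma^\star>1$, although the proof there assumes $\gamma^\star<1$. That assertion is false in general, as Section~\ref{sec:example} shows. The following corollary covers these horizons.

\begin{corollary}
\label{cor:cap}
Suppose that $\gamma^\star>1$.
\begin{enumerate}
\item[(a)] With the prescribed rate $\gamma=1$,
\[
\E[\ACC]\ge A^\star-\frac{K\ln N}{T}-C_\rho.
\]
Moreover, \eqref{eq:target} holds if $B_\rho\ge1/2$, and hence if $\rho\le0.7$.
\item[(b)] If the policy uses $\gamma=1$ in \eqref{eq:sample} and the uncapped value $\gamma^\star$ in \eqref{eq:update}, then \eqref{eq:target} holds for every $\rho$.
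\end{enumerate}
\end{corollary}
\begin{proof}
The proof is given in Appendix~\ref{app:cap}.
\end{proof}

When the base classifiers learn from feedback, the best of them can vary from run to run, and $\E[\max_nA_n]$ can exceed $A^\star$. Dani and Hayes \cite{dani} showed that EXP3 loses its square-root rate against this stronger benchmark. A standard martingale estimate shows that the asymptotic guarantee nevertheless holds against it.

\begin{corollary}
\label{cor:hindsight}
Inequality \eqref{eq:general} remains true with $\E[\max_nA_n]-\sqrt{NK/(\gamma T)}$ in place of $A^\star$. Consequently, \eqref{eq:limit} remains true with $\E[\max_n\ACC_n]$ in place of $\max_n\E[\ACC_n]$.
\end{corollary}
\begin{proof}
The proof is given in Appendix~\ref{app:hindsight}.
\end{proof}

\section{Example and Comparison}
\label{sec:comparison}

\subsection{The Capped Exploration Rate}
\label{sec:example}

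Take $\rho=1$ and $K=N=T=2$. Let one classifier always vote for the true class and the other always vote for the wrong class, so that $A^\star=1$. Here $B_\rho=1/16$ and $\gamma^\star=4\sqrt{\ln2}>1$, so the prescribed rate is $\gamma=1$. The weights are $(1,1)$ in the first round and $(e^{1/2},1)$ in the second. Hence
\[
\E[\ACC]=\frac12\left(\frac12+\frac{1}{1+e^{-1/2}}\right)<0.57,
\]
whereas the right side of \eqref{eq:target} is $1-\frac12\sqrt{\ln2}>0.58$. The condition $\gamma^\star\le1$ in Theorem~\ref{thm:main} therefore cannot simply be dropped.

\subsection{Comparison with Earlier Proofs}

The EXP4 argument \cite{auer} on which \cite{hu} relies has four steps:
\begin{enumerate}
\item check that the exponents are at most $1$, and apply $e^x\le1+x+(e-2)x^2$;
\item bound the weighted mean of $\hat r_n(t)$ in terms of the reward earned;
\item bound the weighted mean of $\hat r_n(t)^2$ in terms of the sum of the estimated rewards of all $K$ actions;
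\item bound the expectation of that sum, for which \cite{auer} includes a uniform expert in the pool.
\end{enumerate}
The single chain \eqref{eq:key} in Appendix~\ref{app:main} replaces all four. The saving comes from step~2, where the classical argument rounds $p_k(t)-\gamma/K$ up to $p_k(t)$. The discarded $\gamma/K$ is enough to pay for the whole nonlinear part of the exponential, so keeping it makes the expansion unnecessary. In addition, the two feedback modes are averaged within each round, so there are no subsequence bounds to merge.

The simplification does not depend on the rewards being one-hot. For arbitrary rewards in $[0,1]$, put $s=s_{a_t}(t)$, $p=p_{a_t}(t)$, and $u=\gamma\mu_t(a_t)/(Kp)$. Then $(1-\gamma)s=p-\gamma/K\le p(1-u)$, and the same chain proves \eqref{eq:idea}. It thus applies to the original EXP4 algorithm as well.

\section{Conclusion}
\label{sec:conclusion}

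We have proved the mixed-feedback accuracy bound of \cite{hu} by comparing the growth of the total weight with the number of correct predictions. The partial-feedback rounds need only convexity and the inequality $1+x\le e^x$. The argument also improves the constant and shows that the failure of the printed bound on short horizons comes from capping the learning rate. Whether $C_\rho$ is the best constant for this policy is not addressed here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\eta=\gamma/K$ and $D_t=\ln(W_{t+1}/W_t)$. Fix a round, write $s=s_{y_t}(t)$ and $p=p_{y_t}(t)$, and let $\E_t$ denote expectation over $a_t$ given the earlier rounds and the current label, advice, and mode. The update multiplies $w_n(t)$ by $e^{u r_n(t)}$, where $u=u_t$ equals $\eta$ under full feedback and $\eta\mu_t(a_t)/p$ under partial feedback. In both modes $\E_t[u]=\eta$. By convexity, $e^{ur}\le1+r(e^u-1)$ for $r\in[0,1]$, and so
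\[
D_t\le g(u):=\ln\bigl(1+s(e^u-1)\bigr).
\]

\emph{Full feedback.} We have $g(0)=0$, $g'(0)=s=p$, and $g''=g'(1-g')\le1/4$. Therefore
\begin{equation}
\label{eq:full}
D_t\le g(\eta)\le\eta p+\eta^2/8.
\end{equation}

\emph{Partial feedback.} A wrong prediction gives $D_t=0$. A correct one, which has probability $p$, gives $pu=\eta$, so that \eqref{eq:sample} reads $(1-\gamma)s=p(1-u)$. Using $\ln(1+x)\le x$ and then $(1-u)e^u\le1$, we get
\begin{equation}
\label{eq:key}
(1-\gamma)D_t\le p(1-u)(e^u-1)\le pu=\eta.
\end{equation}
Thus $(1-\gamma)\E_t[D_t]\le\eta p$. Also $D_t\le u$, since $r_n(t)\le1$, and so $\gamma\E_t[D_t]\le\gamma\eta$. Adding the two bounds gives
\begin{equation}
\label{eq:partial}
\E_t[D_t]\le\eta p+\gamma\eta.
\end{equation}

\emph{Summation.} The modes have probabilities $\rho$ and $1-\rho$, and $p=\E_t[\mu_t(a_t)]$ in both. Hence \eqref{eq:full} and \eqref{eq:partial} give
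\begin{equation}
\label{eq:upper}
\sum_{t=1}^T\E[D_t]\le\eta T\bigl(\E[\ACC]+\gamma C_\rho\bigr).
\end{equation}
On the other hand, $W_{T+1}\ge w_n(T+1)$ for every $n$, so
\begin{equation}
\label{eq:lower}
\sum_{t=1}^TD_t=\ln\frac{W_{T+1}}{N}\ge\sum_{t=1}^Tu_tr_n(t)-\ln N.
\end{equation}
The right side has expectation $\eta T\,\E[A_n]-\ln N$. Comparing with \eqref{eq:upper} and dividing by $\eta T$ proves \eqref{eq:general}.

At $\gamma=\gamma^\star$, both $K\ln N/(\gamma T)$ and $\gamma B_\rho$ equal $\sqrt{B_\rho K\ln N/T}$. Since $C_\rho\le B_\rho$, this gives \eqref{eq:target}. Finally, $\gamma^\star\le1$ for all large $T$, so \eqref{eq:target} implies \eqref{eq:limit}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:cap}}
\label{app:cap}

\emph{Part (a).} The first bound is \eqref{eq:general} with $\gamma=1$. The term subtracted in \eqref{eq:target} equals $2B_\rho\gamma^\star$. If $B_\rho\ge1/2$, this exceeds $1$, and the right side of \eqref{eq:target} is negative. For $\rho\le0.7$ we have $B_\rho\ge0.3(e-1)>1/2$.

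\emph{Part (b).} Follow Appendix~\ref{app:main} with $\gamma^\star$ in place of $\gamma$, so that $\eta=\gamma^\star/K$. Only the derivation of \eqref{eq:partial} used the form of the sampling distribution under partial feedback. That inequality is now immediate, because $D_t\le u$ and $\gamma^\star>1$ give $\E_t[D_t]\le\eta\le\eta p+\gamma^\star\eta$. The rest is unchanged.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:hindsight}}
\label{app:hindsight}

In the notation of Appendix~\ref{app:main}, let $M_n=\sum_t(\eta-u_t)r_n(t)$. Its terms are martingale differences. By \eqref{eq:sample} we have $0\le u_t\le1$, so each term has second moment at most $\E[u_t^2]\le\eta$. Hence
\[
\E\bigl[\max_nM_n\bigr]\le\Bigl(\sum_{n=1}^N\E[M_n^2]\Bigr)^{1/2}\le\sqrt{NT\eta}.
\]
Inequality \eqref{eq:lower} holds on every run for every $n$, and its right side equals $\eta TA_n-M_n-\ln N$. Choosing $n$ to maximize $A_n$ on each run gives
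\[
\sum_{t=1}^T\E[D_t]\ge\eta T\,\E\bigl[\max_nA_n\bigr]-\sqrt{NT\eta}-\ln N.
\]
Together with \eqref{eq:upper}, this proves the first claim. At the prescribed rate, $\sqrt{NK/(\gamma T)}=O(T^{-1/4})$, which proves the second.\hfill$\blacksquare$

\begin{thebibliography}{11}

\bibitem{hu}
S.~Hu, Z.~Liu, L.~Hao, Y.~Cheng, and X.~He, ``PB-OEL: A performance-bounded online ensemble learning framework with mixed feedback for real-time safety assessment,'' arXiv:2503.15581, 2025.

\bibitem{freund}
Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{Journal of Computer and System Sciences}, vol.~55, no.~1, pp.~119--139, 1997.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, vol.~32, no.~1, pp.~48--77, 2002.

\bibitem{bubeck}
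S.~Bubeck and N.~Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Foundations and Trends in Machine Learning}, vol.~5, no.~1, pp.~1--122, 2012.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{audibert}
J.-Y. Audibert and S.~Bubeck, ``Regret bounds and minimax policies under partial monitoring,'' \emph{Journal of Machine Learning Research}, vol.~11, pp.~2785--2836, 2010.

\bibitem{audibertHDR}
J.-Y. Audibert, ``PAC-Bayesian aggregation and multi-armed bandits,'' arXiv:1011.3396, 2010.

\bibitem{zhang}
M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro, ``Near-optimal first-order regret for bandits with feedback graphs,'' arXiv:2610.40861, 2026.

\bibitem{littlestone}
N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol.~108, no.~2, pp.~212--261, 1994.

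\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{dani}
V.~Dani and T.~P. Hayes, ``How to beat the adaptive multi-armed bandit,'' arXiv:cs/0602053, 2006.

\end{thebibliography}

\end{document}
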